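# Deep Networks with Frozen Random Gates: Polynomial Simulation and a Sharp Benefit of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-random network multiplies trainable linear maps by gates that are drawn at random and never trained. With one hidden layer it is a linear model, and polynomial width does not suffice to approximate even one ReLU neuron. We prove that depth removes this limitation. With gates taken from a random ReLU network, one draw of the gates allows every standard network of constant depth and polynomially bounded weights to be simulated uniformly with polynomial overhead. The exponent of the overhead is linear in the depth of the target, which is optimal. On Barron's class in high dimension $d$, we show that the worst-case error at depth $H$ and width $n$ is $\Theta\big(\sqrt{\log d/(H\log n)}\big)$, for widths above a polynomial threshold. We also train these networks by one linear program per layer, and show that this learns targets beyond the reach of any fixed feature space of polynomial dimension. In general, however, training is cryptographically hard even though every gate is known.

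## Introduction

A ReLU network learns which units are active on each input, and also which linear maps those units apply. The first task is usually credited with the advantage of neural networks over kernel methods. It is also blamed for the difficulty of training them.

Kawaguchi, Xie, Verma, and Song (2017) proposed to drop it. In their *semi-random networks*, a frozen random network supplies the gates and only the linear maps are learned. They sought the adaptivity of neural networks together with the tractability of random features. For deep models they proved universality without a rate, and a lower bound on the approximation error. They left open whether depth gives an exponential gain, and whether optimization over all layers is tractable.

How much is lost by never learning the gates, and how much is gained? We show the following.

- Random gates cost only a polynomial factor relative to fully trainable networks of any fixed depth. For targets of width $N$ and depth $L\le N$, with polynomially bounded weights, the size needed is $N^{\Theta(L)}$.
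- On Barron's class, depth $H$ and width $n$ achieve the error of the best linear space of dimension about $n^H$, up to a constant factor. Error $\varepsilon$ takes size $\mathrm{poly}(d,1/\varepsilon)$, against $d^{\Omega(1/\varepsilon^2)}$ for one hidden layer.
- A layerwise convex procedure learns monotone single-index targets under every input distribution, with polynomial size and sample complexity.
- Under a standard cryptographic assumption, no efficient algorithm minimizes the training loss over all layers, even approximately.

## Background

**Fixed features.** Barron (1993) showed that linear spaces suffer from the curse of dimensionality on a class that neural networks approximate well. With one hidden layer and step gates, a semi-random network is the neural tangent model. Yehudai and Shamir (2019) and Ghorbani et al. (2021) showed that this model cannot efficiently approximate one neuron. The latter paper proves that at widths between $d^a$ and $d^{a+1}$ it fits exactly the polynomials of degree $a+1$.

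**Frozen gates.** Related models appear as GaLU networks (Fiat, Malach, and Shalev-Shwartz 2019), deep gated networks (Lakshminarayanan and Singh 2020) and gated linear networks (Veness et al. 2021). Fiat et al. show that one layer of random gates competes with ReLU networks that stay near their initialization. Our simulation has no such restriction.

**Other partly random networks.** A random network can simulate a given one by pruning (Malach et al. 2020) or by tuning normalization layers (Giannou, Rajput, and Papailiopoulos 2023). He et al. (2026) give rates when a fraction of the neurons is trainable. In all of these settings the activation patterns adapt to the target.

**Borrowed tools.** We use the kernels of random networks (Cho and Saul 2009; Daniely, Frostig, and Singer 2016), their angle dynamics (Hand and Voroninski 2018), and a union bound over linear pieces (Bora et al. 2017). The simulation uses the register reuse of Cook and Mertz (2024), which descends from Ben-Or and Cleve (1992), and the random-shift rounding of Saks and Zhou (1999). The training procedure follows boosting with branching programs (Mansour and McAllester 2002; Kalai 2004).

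## Semi-Random Networks

Let $d\ge2$. Inputs lie in the ball $\mathbb B=\{x\in\mathbb R^d:|x|\le\sqrt d\}$, which contains $[0,1]^d$. Put $\mathbf x=(1,x/\sqrt d)$, $\sigma_0(z)=\mathbf 1\{z>0\}$ and $\sigma_1(z)=\max(z,0)$. The matrices $R^{(1)},\dots,R^{(H)}$ have $n$ rows and independent standard Gaussian entries. The gates are

$$z^{(1)}=R^{(1)}\mathbf x,\qquad z^{(l+1)}=R^{(l+1)}\sigma_{\bar s}(z^{(l)}),\qquad g^{(l)}=\big(1,\sigma_s(z^{(l)})\big).$$

With trainable matrices $W^{(l)}$, the network is

$$h^{(0)}=\mathbf x,\qquad h^{(l)}=g^{(l)}\odot\big(W^{(l)}h^{(l-1)}\big),\qquad \hat f(x)=W^{(H+1)}h^{(H)}.$$

Let $\mathcal F_{n,H}$ be the class of such functions, and let $d_w$ be the number of trainable weights. As in Kawaguchi et al., each layer has one unit whose gate is always open. Gaussian sampling is our choice for the random weights.

We treat three types of gates.

| $(\bar s,s)$ | model | $\Lambda$ |
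|---|---|---|
| $(1,1)$ | squared semi-random (SSR) | $H+1$ |
| $(1,0)$ | frozen activation patterns of a random ReLU network | $H+1$ |
| $(0,0)$ | linear semi-random (LSR) | $2^H$ |

The quantity $\Lambda$ enters our width requirements. Expanding $\hat f$ over paths shows, as Kawaguchi et al. observed, that

$$\dim\operatorname{span}\mathcal F_{n,H}\le(d+1)(n+1)^H. \tag{1}$$

In each layer, fix $\lfloor\sqrt n\rfloor$ disjoint *blocks* of $\lfloor\sqrt n\rfloor$ random units. Let $V_J$ be the span of the gates in block $J$, viewed as functions of $x$. We write $\|\cdot\|_\infty$ for the supremum over $\mathbb B$. The letters $c,c'$ denote positive absolute constants that may change from line to line.

**Theorem 1** (Polynomial read-out) *There are absolute constants $c_0,c_1,c_2>0$ such that, if $n\ge(d\Lambda)^{c_0}$, the following holds with probability at least $1-1/n$. For every block $J$ in layers $2,\dots,H$ and every polynomial $P$,*

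$$\min_{g\in V_J}\|P-g\|_\infty\le d^{\,c_1\deg P}\,n^{-c_2}\,\|P\|_\infty .$$

We call the gates *good* when this holds. The event does not depend on any target. A deep random ReLU network maps all inputs to nearly parallel vectors, yet by Theorem 1 each of its layers still exposes the input linearly. The trainable stream can therefore read the input again at every layer, and multiply its state by a matrix of low-degree polynomials.

## Multilayer Model

We now state the consequences. The appendix contains all proofs.

### Universal Approximation Ability

Let $\mathcal N(N,L,B)$ be the class of standard feedforward networks with $L\ge1$ hidden layers of width at most $N$ and an affine output. Weights and biases lie in $[-B,B]$. The activation is any $1$-Lipschitz $\phi$ with $|\phi(0)|\le1$. We assume $N\ge d$ and $B\ge1$.

**Theorem 2** (Simulation of fully trainable networks) *Let $\bar s=1$, $\varepsilon\in(0,1)$ and $S=(NBL)^L/\varepsilon$. There is an absolute constant $c$ such that, if $H\ge S^c$ and $n\ge H^c$, then with probability at least $1-1/n$,*

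$$\sup_{f\in\mathcal N(N,L,B)}\ \inf_{\hat f\in\mathcal F_{n,H}}\ \sup_{x\in[0,1]^d}|f(x)-\hat f(x)|\le\varepsilon .$$

For fixed $L$ the overhead is polynomial, and the exponent of $1/\varepsilon$ does not depend on $L$. So the known lower bounds for linearized networks do not follow from the freezing of activation patterns alone.

**Theorem 3** (Lower bound on the cost of simulation) *Let $\bar s=1$. There is a ReLU network $f\in\mathcal N(N,L,2N)$ such that, if $nH^2<N^L/44$, then with probability at least $0.9$ every $\hat f\in\mathcal F_{n,H}$ has $\sup_{[0,1]^d}|f-\hat f|\ge1/2$.*

For $L\le N$, $B=2N$ and $\varepsilon=1/4$, the two theorems give the size $N^{\Theta(L)}$.

### Benefit of Depth

Barron's class $\Gamma_C$ consists of the real functions $f(x)=f(0)+\int(e^{i\omega\cdot x}-1)\,\tilde f(d\omega)$, where the complex measure $\tilde f$ satisfies $\int|\omega|\,|\tilde f|(d\omega)\le C$. Define

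$$E_{n,H}=\sup_{f\in\Gamma_C}\ \inf_{\hat f\in\mathcal F_{n,H}}\|f-\hat f\|_{L^2([0,1]^d)} .$$

Kawaguchi et al. proved a lower bound of order $Cd^{-2}n^{-H/d}$ and asked for an upper bound.

**Theorem 4** (Sharp approximation rate) *Let $H\ge2$ and $n\ge(d\Lambda)^c$ for a large absolute constant $c$. For all three gate types, with probability at least $1-1/n$,*

$$E_{n,H}\le c'\,C\sqrt{\frac{\log d}{H\log n}} .$$

*Conversely, if $H\ge1$, $n\ge d$ and $11H\log n/\log d\le\sqrt d$, then for any fixed gates, random or not,*

$$E_{n,H}\ge\frac{C}{42}\sqrt{\frac{\log d}{H\log n}} .$$

For $\bar s=1$ and polynomial width, the error thus decays as $H^{-1/2}$, while further width helps only logarithmically. Where both bounds apply, no hand-designed gates beat random ones by more than a constant factor.

At fixed depth we can identify the limiting error exactly. For $\varphi:\mathbb R^r\to\mathbb R$, let $e_k(\varphi)$ be its distance from the polynomials of degree at most $k$, in $L^2$ of the standard Gaussian measure.

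**Theorem 5** (Degree attained at each depth) *Fix $H,r,a\ge1$ and a continuous $\varphi:\mathbb R^r\to\mathbb R$ of polynomial growth. Let $x$ be uniform on the sphere $|x|=\sqrt d$, and let $f(x)=\varphi(U^\top x)$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. Let $n=\lceil d^\alpha\rceil$ with $\alpha>a$, and let $k>H\alpha$ be an integer. For all three gate types, in probability as $d\to\infty$,*

$$e_k(\varphi)-o(1)\le\inf_{\hat f\in\mathcal F_{n,H}}\|f-\hat f\|_{L^2}\le e_{aH+1}(\varphi)+o(1).$$

*In particular, the error converges to $e_{aH+1}(\varphi)$ when $a<\alpha<a+1/H$.*

For these targets, this extends the degree $a+1$ of Ghorbani et al. to every depth.

### Optimization Theory

Let $(x_i,y_i)_{i\le m}$ be data in $\mathbb B\times[0,1]$. We train one layer at a time, keeping hidden values $\pi^{(l)}_v(x)$ indexed by $v\in\{0,1/H,\dots,1\}$. Assign a separate block to each $v$ in each layer, and start from $\pi_v^{(1)}=\mathbf 1\{v=0\}$. For $l=2,\dots,H$ put

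$$\pi^{(l)}_{v'}=\sum_vA_{v'v}\,\pi_v^{(l-1)},$$

where $A_{v'v}$ lies in the span of block $v$ of layer $l$. Choose these functions to minimize

$$\Phi_l=\frac1m\sum_{i,v}\pi^{(l)}_v(x_i)(y_i-v)^2$$

subject to $A_{v'v}(x_i)\ge0$ and $1\le\sum_{v'}A_{v'v}(x_i)\le1+H^{-2}$ for all $i,v,v'$. This is a linear program of polynomial size. The output is $\hat f=\sum_vv\,\pi^{(H)}_v$, which belongs to $\mathcal F_{n,H}$ by Lemma 9 in the appendix.

**Theorem 6** (Layerwise convex training) *Let $H\ge2$, $a\ge1$ and $n\ge(d^a\Lambda)^c$ for a large absolute constant $c$, and let the gates be good. Suppose $y_i=\psi(G(x_i))$, where $G$ is a polynomial of degree at most $a$ with $\|G\|_\infty\le B$, $B\ge1$, and $\psi:[-B,B]\to[0,1]$ is nondecreasing and $1$-Lipschitz. Then*

$$\frac1m\sum_i(\hat f(x_i)-y_i)^2\le\frac{150B^2}{H}.$$

The procedure knows none of $\psi$, $G$ and $B$. Such targets are learnable by other methods (Kalai and Sastry 2009). The point here is that convex steps on frozen gates suffice.

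No comparable guarantee holds for all targets. We assume that some pseudorandom function family $\{0,1\}^d\to\{\pm1\}$ has oblivious branching programs of polynomial size. This follows from the decisional Diffie–Hellman assumption (Naor and Reingold 2004; Barrington 1989).

**Theorem 7** (Hardness with known gates) *Make this assumption, let $\bar s=1$, and round the gate weights to a sufficiently large polynomial number of bits. There are $H,n,m$ polynomial in $d$ and a distribution over training sets with labels $\pm1$, independent of the gates, such that:*

*(i) with probability $1-o(1)$, some $\hat f\in\mathcal F_{n,H}$ is within $0.1$ of every label;*

*(ii) any polynomial-time algorithm, given the gates and the data, finds weights with mean squared error at most $0.4$ only with probability $o(1)$.*

### Generalization Guarantee

**Corollary 8** (Risk of layerwise training) *In Theorem 6, let the $x_i$ be i.i.d. from any distribution on $\mathbb B$, and let $\bar f$ be $\hat f$ clipped to $[0,1]$. With probability at least $1-\delta$,*

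$$\mathbb E_x\big(\bar f(x)-\psi(G(x))\big)^2\le\frac{150B^2}{H}+c\sqrt{\frac{d_w\log H+\log(1/\delta)}{m}} .$$

Consider the clipped neuron $\min(1,\sigma_1(w\cdot x))$ on the sphere, with $|w|=1$. For $\bar s=1$, the corollary gives risk $1/d$ with polynomial size and polynomially many samples. By the proof of Theorem 5, every fixed feature space of polynomial dimension has risk bounded away from zero for most $w$.

## Conclusion

Deep semi-random networks have the approximation power of constant-depth neural networks, up to a polynomial factor. They admit provable training beyond fixed features, and they inherit worst-case hardness.

Our exponents are large and unoptimized, and we prove nothing about gradient descent. For LSR gates our width requirement is exponential in $H$, so Theorems 2 and 7 do not cover them. The exact degree in Theorem 5 remains open for $a+1/H\le\alpha\le a+1$.

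# Appendix

## Proofs for Semi-Random Networks

### Matrix Product Structure

**Lemma 9** *Suppose each layer has $q$ disjoint blocks. Let $A_l(x)$ be a $q\times q$ matrix whose $j$-th column has entries in the span of block $j$ of layer $l$. Then $\mathcal F_{n,H}$ contains $\alpha^\top A_H\cdots A_1\beta(x)$ for every $\alpha\in\mathbb R^q$ and affine $\beta$. It also contains $\alpha_0+\alpha^\top A_H\cdots A_2\beta$ for all constant $\alpha_0,\alpha,\beta$.*

**Proof** Suppose a vector $\pi(x)\in\mathbb R^q$ is a linear function of $h^{(l-1)}$. Feed $\pi_j$ to every unit of block $j$ in layer $l$. Each $(A_l)_{ij}\pi_j$ is then a linear combination of the outputs of that block, so $A_l\pi$ is a linear function of $h^{(l)}$. Induction gives the first claim. For the second, let the open units carry the constant $1$, and start the induction at layer 2. ■

### Proof of Theorem 1 (Polynomial Read-Out)

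For unit vectors $u,v$ and a standard Gaussian vector $r$, we have $2\,\mathbb E\,\sigma_s(r\cdot u)\sigma_s(r\cdot v)=\kappa_s(u\cdot v)$ (Cho and Saul 2009), where

$$\kappa_0(t)=\tfrac12+\tfrac1\pi\arcsin t,\qquad\kappa_1'=\kappa_0,\qquad\kappa_1(0)=\tfrac1\pi .$$

Both functions have nonnegative Taylor coefficients that sum to one. Hence so does

$$F_l=\kappa_s\circ\kappa_{\bar s}^{\circ(l-1)}=\sum_qF_{l,q}t^q.$$

**Lemma 10** *For $0\le j\le H$ we have $(\kappa_{\bar s}^{\circ j})'(0)\ge\Lambda^{-c}$. For $2\le l\le H$ and $q\ge0$ we have $F_{l,q}\ge\Lambda^{-c}e^{-cq}$.*

**Proof** For $\bar s=0$, each factor in the chain rule is at least $1/\pi$.

For $\bar s=1$, write $\kappa_1^{\circ i}(0)=\cos\theta_i$ with $\theta_0=\pi/2$. On $[0,\pi/2]$,

$$\kappa_1(\cos\theta)-\cos\theta=(\sin\theta-\theta\cos\theta)/\pi\ge\theta^3/15.$$

Also $\cos\theta_{i+1}-\cos\theta_i\le\theta_i(\theta_i-\theta_{i+1})$. Thus $\theta_{i+1}\le\theta_i-\theta_i^2/15$, which gives $\theta_i\le15/(i+1)$. The derivative is $\prod_{i<j}(1-\theta_i/\pi)\ge\exp(-\sum_{i<j}\theta_i)\ge\Lambda^{-c}$.

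For the second claim, note that one of the coefficients of $t^q$ and $t^{q+1}$ in either kernel is at least $c(q+1)^{-3}$. Moreover, $\kappa_{\bar s}$ dominates $(1+t)/\pi$ coefficientwise. So the $q$-th coefficients of $\kappa_s\circ\kappa_{\bar s}$ and $\kappa_{\bar s}\circ\kappa_{\bar s}$ are at least $e^{-c(q+1)}$. This settles $l=2$. For $l\ge3$, the series $F_l=F_{l-2}\circ\kappa_{\bar s}^{\circ2}$ dominates $F_{l-2}'(0)\,\kappa_{\bar s}^{\circ2}$, and $F_{l-2}'(0)\ge\Lambda^{-c}/\pi$. ■

For the analysis only, append an independent Gaussian column to $R^{(1)}$. The gating network then accepts inputs in $\mathbb R^{d+2}$, and true inputs have last coordinate zero. For a unit vector $u$, put

$$a_0(u)=u,\qquad a_l(u)=\sqrt{2/n}\,\sigma_{\bar s}\big(R^{(l)}a_{l-1}(u)\big).$$

For a block $J$ of layer $l$, with rows $r_j$, define

$$K_J(u,v)=\frac2{|J|}\sum_{j\in J}\sigma_s\big(r_j\cdot a_{l-1}(u)\big)\,\sigma_s\big(r_j\cdot a_{l-1}(v)\big).$$

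By homogeneity, for every $v$,

$$x\mapsto K_J(\mathbf x/|\mathbf x|,v)\quad\text{belongs to}\quad|\mathbf x|^{-s}V_J. \tag{2}$$

**Lemma 11** *Fix a subspace $X\subseteq\mathbb R^{d+2}$ of dimension $D$, a number $\tau\ge1$, and disjoint blocks of size $n'$ in each layer. Suppose $\Delta=\Lambda^c\sqrt{(D+\tau)\log n/n'}\le1$, where $c$ is a large absolute constant. With probability at least $1-n^{-\tau}$,*

$$|K_J(u,v)-F_l(u\cdot v)|\le\Delta$$

*for every block $J$ of every layer $l$, and all unit $u,v\in X$ with $|u\cdot v|\le1/2$.*

**Proof** We start from a standard estimate. Fix a subspace $E$ of dimension at most $2D$, a set $J$ of between $n'$ and $n$ Gaussian rows, and $t\ge1$. Suppose $\delta=c\sqrt{(D\log n+t)/n'}\le1$. With probability at least $1-e^{-t}$, all unit $a,a'\in E$ and $i\in\{0,1\}$ satisfy

$$\Big|\frac2{|J|}\sum_{j\in J}\sigma_i(r_j\cdot a)\sigma_i(r_j\cdot a')-\kappa_i(a\cdot a')\Big|\le\delta. \tag{3}$$

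For $i=0$ this is the VC inequality for intersections of two halfspaces. For $i=1$ it is Bernstein's inequality on a $1/n$-net, together with the $O(\sqrt{|J|})$ bound on the operator norm of the rows restricted to $E$.

On a subspace of dimension at most $D$, a layer has at most $(n+1)^D$ activation patterns. It is linear or constant on each. So the vectors $a_{l-1}(u)$ lie in at most $(n+1)^{DH}$ subspaces of dimension at most $D$, and these subspaces are independent of $R^{(l)}$. Apply (3) to the sum of each pair of them, for each block and each whole layer. A union bound succeeds with $t=c(DH+\tau)\log n$. By enlarging the constant in $\Delta$, we may assume $\delta\le\Lambda^{-c'}\Delta$ for any desired absolute $c'$.

By (3), $|a_l(u)|^2$ lies between $(1-\delta)^l$ and $(1+\delta)^l$. The cosine $\rho_l$ of the angle between $a_l(u)$ and $a_l(v)$ satisfies $|\rho_l-\kappa_{\bar s}(\rho_{l-1})|\le4\delta$. The map $\kappa_1$ is $1$-Lipschitz. The map $\kappa_0$ is $1$-Lipschitz on $[-0.9,0.9]$, and sends this interval into $[0,0.86]$. In both cases induction gives

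$$|\rho_l-\kappa_{\bar s}^{\circ l}(u\cdot v)|\le4l\delta.$$

Finally, (3) gives $K_J(u,v)=\kappa_s(\rho_{l-1})+O(H\delta)$. This finishes the cases $s=\bar s$.

For $(\bar s,s)=(1,0)$, monotonicity and Lemma 10 give

$$-\tfrac12\le\kappa_1^{\circ j}(u\cdot v)\le\kappa_1^{\circ j}(\tfrac12)\le1-\tfrac12(\kappa_1^{\circ j})'(0)\le1-\tfrac12\Lambda^{-c}.$$

Within $4H\delta$ of this range, $\kappa_0$ is $\Lambda^{c}$-Lipschitz, which suffices. ■

**Proof of Theorem 1** Apply Lemma 11 with $X=\mathbb R^{d+2}$ and $\tau=1$. For large $c_0$ we have $\Delta\le n^{-1/5}$. Fix a block $J$ in a layer $l\ge2$, and write $u=\mathbf x/|\mathbf x|$.

Let $\nu$ be a linear functional of norm at most one on the bounded functions on $\mathbb B$, vanishing on $|\mathbf x|^{-s}V_J$. By the Hahn–Banach theorem and $|\mathbf x|\le\sqrt2$, it suffices to bound $\sqrt2\,|\nu(|\mathbf x|^{-s}P)|$ for every such $\nu$.

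*Step 1: monomials in $u$.* For $w\in\mathbb R^{d+1}$ with $|w|\le1$, let

$$\chi(\eta)=\sum_qF_{l,q}\,\nu\big((w\cdot u)^q\big)(\eta/2)^q .$$

This function is analytic and bounded by one for $|\eta|<2$. For $\eta\in[-1,1]$, complete $\eta w/2$ to a unit vector $v$ by using the extra coordinate. Then $\chi(\eta)=\nu(F_l(u\cdot v))$, so $|\chi(\eta)|\le\Delta$ by (2) and Lemma 11.

The two-constants theorem, applied in the two unit half-discs, gives $|\chi|\le\Delta^\gamma$ on $|\eta|=1/2$, for an absolute $\gamma>0$. Cauchy's estimate and Lemma 10 yield

$$|\nu((w\cdot u)^q)|\le4^qe^{cq}\Lambda^c\Delta^\gamma.$$

The polarization identity

$$\prod_{i=1}^q\ell_i=\frac1{2^qq!}\sum_{\epsilon\in\{\pm1\}^q}\epsilon_1\cdots\epsilon_q\Big(\sum_i\epsilon_i\ell_i\Big)^q$$

writes a monomial of degree $q$ as a combination of such powers, with total weight at most $q^q/q!\le e^q$. Hence, for an absolute $A\ge1$ and large $c_0$, every monomial $M$ satisfies

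$$|\nu(M(u))|\le A^{\deg M}\Delta',\qquad\Delta'=n^{-\gamma/10}.$$

*Step 2: monomials in $x$.* Put $t=1-u_0=1-1/|\mathbf x|\in[0,0.3]$. A monomial of degree $j$ satisfies

$$|\mathbf x|^{-s}M(\mathbf x)=M(u)(1-t)^{s-j},$$

and the coefficient of $t^i$ in $(1-t)^{s-j}$ is at most $2^{i+j}$ in absolute value. Expanding $t^i=(1-u_0)^i$ and using Step 1,

$$|\nu(t^iM(u))|\le\min\{0.3^i,\;2^iA^{i+j}\Delta'\}\le0.4^iA^j\Delta'^{\,\theta}.$$

The last step is a weighted geometric mean, with an absolute $\theta\in(0,1)$ chosen so that $0.3^{1-\theta}(2A)^\theta\le0.4$. Summing over $i$ gives $|\nu(|\mathbf x|^{-s}M(\mathbf x))|\le5(2A)^j\Delta'^{\,\theta}$.

*Step 3: polynomials.* Let $k=\deg P$. A univariate polynomial of degree $k$ that is bounded by one on $[-1,1]$ has coefficients at most $3^k$. Restricting to lines through the origin, each homogeneous part of $P$ is therefore bounded by $3^k\|P\|_\infty$. By polarization, the absolute coefficients of $P$ in the variables $x/\sqrt d$ sum to at most $3^k\sum_{j\le k}(ed)^j\|P\|_\infty$. Together with Step 2, this proves the theorem with $c_2=\gamma\theta/20$. ■

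## Proofs for Multilayer Model

### Proof of Theorem 2 (Simulation of Fully Trainable Networks)

An *oblivious branching program* on $y\in\{0,\dots,Q\}^d$ has $q$ states and $T$ steps. Each step reads one predetermined coordinate of $y$, and updates the state by an arbitrary function of the state and that coordinate. Each final state carries a real output.

**Lemma 12** *For every $f\in\mathcal N(N,L,B)$ there is such a program with outputs in $[-V,V]$, where $V\ge\sup_{[0,1]^d}|f|$ and $Q,V,q,T\le S^c$. Its output is within $\varepsilon$ of $f(x)$ whenever $x\in[0,1]^d$ and $\max_i|y_i-Qx_i|\le1$.*

**Proof** *Rounding.* Let $V=(3NB)^{L+1}$ and $Q=\lceil V/\varepsilon\rceil$. Treat each bias as an edge. We give each edge $e$, of weight $\alpha$, an integer message $\mu_e$, and we let $Z_v$ be the sum of the messages entering node $v$. The message is $\lfloor Q\alpha\rfloor$ for a bias, $\lfloor\alpha y_i\rfloor$ for an edge leaving input $i$, and $\lfloor Q\alpha\,\phi(Z_v/Q)\rfloor$ for an edge leaving a hidden node $v$.

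By induction, the true pre-activations in layer $l$ are at most $(3NB)^l$ in absolute value, and they differ from $Z_v/Q$ by at most $(3NB)^l/Q$. So $Z_{\rm out}/Q$ is within $\varepsilon$ of $f(x)$, and $|\mu_e|\le M:=\lceil4QBV\rceil$.

*Encoding.* Let $b=\lceil\log_2(2M+1)\rceil$, $\beta=Nb$ and $k=\lceil\log_\beta(2M+1)\rceil\le b$. Choose a prime $p$ with $2\beta^2+1<p\le\beta^5$. Let $[e]\in\mathbb F_p^k$ be the vector of base-$\beta$ digits of $\mu_e+M$.

Let $[v]$ be the sum of $[e']$ over the at most $N+1$ edges entering $v$. Its entries are integers below $2N\beta<p$, so $[v]$ determines $Z_v$. By interpolation, each edge $e$ leaving a hidden node $v$ has a polynomial map $P_e:\mathbb F_p^k\to\mathbb F_p^k$ with $P_e([v])=[e]$ and total degree below $2N\beta k<p-1$. Since $\sum_{t\ne0}t^j=0$ for $0<j<p-1$,

$$\sum_{t\in\mathbb F_p\setminus\{0\}}P_e(tY+[v])=-[e]\qquad\text{for every }Y\in\mathbb F_p^k. \tag{4}$$

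*Two registers.* This step is the method of Cook and Mertz. The state is a pair $(X,Y)\in\mathbb F_p^k\times\mathbb F_p^k$. We build routines that add $\pm[e]$ to either register and leave the other unchanged, whatever their contents.

For a bias or input edge, one step suffices. To add $\pm[e]$ to $X$ for an edge leaving a hidden node $v$, do the following for each $t\ne0$:

1. Multiply $Y$ by $t$.
2. Recursively add $[e']$ to $Y$ for every $e'$ entering $v$.
3. Add $\mp P_e(Y)$ to $X$.
4. Recursively subtract the same vectors from $Y$, and divide $Y$ by $t$.

The routine is correct by (4). For edges leaving layer $l$, its length satisfies $T_l\le p\,(2(N+1)T_{l-1}+3)\le5pN\,T_{l-1}$.

Start from $(0,0)$ and add to $X$ all edges entering the output node. Return $Z_{\rm out}/Q$ clipped to $[-V,V]$. The program has $q=p^{2k}\le(\beta(2M+1))^{10}$ states and $T\le(N+1)(5pN)^L$ steps. Both are at most $S^c$, because $b=O(\log S)$ and $(\log S)^L\le L!\,S\le S^2$. ■

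**Proof of Theorem 2** We run the program by tossing coins. Let $K=\lceil2(d+1)V/\varepsilon\rceil$ and $I=K^3Q^2T$. Draw one shift $\zeta$ uniformly from $\{0,1/K,\dots,1-1/K\}$. Whenever the program reads coordinate $i$, toss $I$ fresh coins of bias $x_i$. With $\hat x_i$ the fraction of heads, supply the value $\lfloor Q\hat x_i+\zeta\rfloor$.

Fix $x\in[0,1]^d$. For each $i$, at most one shift puts $Qx_i+\zeta$ at distance less than $1/(2K)$ from an integer. Exclude these at most $d$ shifts. For any other shift, Chebyshev's inequality shows that a given read differs from $y_i=\lfloor Qx_i+\zeta\rfloor$ with probability at most $K^2Q^2/I=1/(KT)$. So, with probability at least $1-(d+1)/K$, the program runs on one consistent input $y$ that satisfies the condition of Lemma 12. Its expected output is therefore within $2\varepsilon$ of $f(x)$.

The shift, the program state and the count of heads form a Markov chain with $q'=Kq(I+1)$ states and $TI$ steps. Its transition probabilities belong to $\{0,1,x_i,1-x_i\}$. For large $c$ we have $\max(TI+1,q',d,V/\varepsilon)\le H\le\lfloor\sqrt n\rfloor$. Pad the chain to $H-1$ steps with identity matrices.

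For good gates, Theorem 1 approximates each entry from the block of its column, with error at most $\delta=2d^{c_1+1}n^{-c_2}$. Each column-stochastic matrix then changes by at most $q'\delta$ in the $\ell_1$ operator norm. The expected output changes by at most $V((1+q'\delta)^H-1)$, which is at most $\varepsilon$ for $n\ge H^c$. By Lemma 9 the resulting function belongs to $\mathcal F_{n,H}$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ■

### Proof of Theorem 3 (Lower Bound on the Cost of Simulation)

We combine the oscillation argument of Telgarsky (2016) with a count of pieces in the spirit of Hanin and Rolnick (2019). Let

$$Z(t)=N\sigma_1(t)+2N\sum_{j=1}^{N-1}(-1)^j\sigma_1(t-j/N),\qquad f(x)=Z^{\circ L}(x_1).$$

Then $f\in\mathcal N(N,L,2N)$. Along the segment $x=te_1$, it alternates between $0$ and $1$ at the points $t=j/N^L$.

Let $\lambda_l$ be the length of the curve $a_l/|a_l|$ along this segment, counted where $a_l\ne0$. Then $\lambda_0\le\pi$. Condition on the earlier layers, and consider a smooth point $u(t)$ of curve $l-1$. Since $u'\perp u$, the vectors $R^{(l)}u$ and $R^{(l)}u'$ are independent.

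Given that $k\ge2$ units are active, curve $l$ has speed $|u'|\,\chi_{k-1}/\chi_k$, for independent chi variables. This ratio of chi variables has mean one, because

$$\mathbb E\chi_{k-1}=\sqrt2\,\frac{\Gamma(k/2)}{\Gamma((k-1)/2)}=\frac1{\mathbb E\chi_k^{-1}}.$$

For $k\le1$ there is no contribution. By Fubini's theorem, $\mathbb E\lambda_l\le\pi$ for all $l$.

On an interval where the earlier activation patterns are constant, curve $l-1$ is an arc of a great circle, if it is defined there. A new unit changes sign on that arc with probability equal to its length divided by $\pi$. So the expected total number of breakpoints is at most $nH$. With probability at least $0.9$ it is at most $10nH$.

Between breakpoints, $\hat f$ is a polynomial in $t$ of degree at most $H+1$. If its error is below $1/2$, then $\hat f-1/2$ alternates in sign at $N^L+1$ points. At most $H+2$ of them lie in each open interval. Hence $N^L\le(10nH+1)(H+3)\le44nH^2$. ■

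### Proof of Theorem 4 (Sharp Approximation Rate)

**Upper bound.** Assume good gates. Put

$$a=\Big\lfloor\frac{c_2\log n}{2(c_1+2)\log d}\Big\rfloor\ge1,\qquad k=a(H-1)\asymp\frac{H\log n}{\log d},\qquad\delta=n^{-c_2/2}.$$

The width condition ensures $2k\le\lfloor\sqrt n\rfloor$ and $2kH\delta\le1$. We prove the error bound $O(C/\sqrt k)$.

Recenter the Fourier representation at $\frac12\mathbf 1$, and sample $\omega$ in proportion to $|\omega||\tilde f|$. For some $C'\le C$,

$$f(x)=\text{const}+C'\,\mathbb E\,\frac{\cos(r\xi+b)-\cos b}{r},$$

where $r=|\omega|$, $\xi=\omega\cdot(x-\frac12\mathbf 1)/r$, and $b$ is a phase. For uniform $x$, Hoeffding's inequality gives $\Pr(|\xi|>t)\le2e^{-2t^2}$. So $(1+\xi^2)e^{\xi^2/2}$ has bounded $L^2$ norm.

The integrand is at most $\min(|\xi|,2/r)$ in absolute value, and it is within $r\xi^2/2$ of $-\xi\sin b$. Each of the following changes therefore costs $O(C/\sqrt k)$ in $L^2$:

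- setting the terms with $r>\sqrt k$ to zero;
- raising every $r<1/\sqrt k$ to $1/\sqrt k$, with $\xi$ unchanged;
- replacing the expectation by a suitable average of $k$ samples (Maurey's argument, as in Barron 1993).

It remains to approximate $r^{-1}\cos(r\xi+b)$ within $O(1/\sqrt k)$, for $k^{-1/2}\le r\le k^{1/2}$, using two states.

We have $1\le|1+ir\xi/k|^k\le e^{\xi^2/2}$. Telescoping gives

$$\big|(1+ir\xi/k)^k-e^{ir\xi}\big|\le\frac{r^2\xi^2}{2k}\,e^{\xi^2/2}.$$

After division by $r$, this is $O(1/\sqrt k)$ in $L^2$.

Let $A(x)$ be the real $2\times2$ matrix of multiplication by $(1+ir\xi/k)^a$. Its entries have degree at most $a$ and are bounded by $d^{2a}$ on $\mathbb B$. By Theorem 1, each of the layers $2,\dots,H$ approximates $A$ within $2\delta$ in operator norm. The product of these approximations differs from $A^{H-1}$ by at most

$$\|A\|^{H-1}\big((1+2\delta)^H-1\big)\le4H\delta\,e^{\xi^2/2}.$$

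After division by $r$, this is also $O(1/\sqrt k)$ in $L^2$. Lemma 9, applied to block-diagonal matrices of size at most $2k$, assembles all the terms and the constant.

**Lower bound.** Let $k=\lceil10H\log n/\log d\rceil\le11H\log n/\log d\le\sqrt d$. For $I\subseteq\{1,\dots,d\}$ with $|I|=k$, the functions

$$f_I(x)=\frac{C}{2\pi\sqrt k}\cos\Big(2\pi\sum_{i\in I}x_i\Big)$$

belong to $\Gamma_C$ and are orthogonal. Their number is at least $(d/k)^k\ge d^{k/2}\ge n^{5H}\ge2(d+1)(n+1)^H$. By (1) and Bessel's inequality, some $f_I$ has at most half of its squared norm in $\operatorname{span}\mathcal F_{n,H}$. Its distance from that space is at least $C/(4\pi\sqrt k)$. Finally, $4\pi\sqrt{11}<42$. ■

### Proof of Theorem 5 (Degree Attained at Each Depth)

Constants here may depend on the fixed parameters. The law of $U^\top x$ converges to the standard Gaussian law, with uniformly bounded moments of every order.

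**Upper bound.** It suffices to approximate any fixed polynomial in $U^\top x$ of degree at most $aH+1$. Such a polynomial is a combination of a fixed number $q$ of powers $\xi^j$, where $\xi=w\cdot x$, $|w|=1$ and $j\le aH+1$. Each power is a product of one affine factor and $H$ factors $\xi^{j'}$ with $0\le j'\le a$.

Use $q$ blocks of size $\lfloor n/q\rfloor$. By Lemma 9 and the inequalities of Hölder and Markov, it is enough to approximate each $\xi^{j'}$ from each block, with error tending to zero in every $L^p$, $p<\infty$, jointly over $x$ and the gates.

Fix distinct $\eta_0,\dots,\eta_a\in[0,1/4]$, and complete $(1/4,\eta_iw)$ to a unit vector $v_i\in\mathbb R^{d+2}$. On the sphere $u=\mathbf x/\sqrt2$, so

$$u\cdot v_i=t_0+\eta_i\xi/\sqrt{2d},\qquad t_0=1/(4\sqrt2),\qquad|u\cdot v_i|\le1/2.$$

Every $F_l$, including $F_1$, has nonnegative coefficients and is not a polynomial. So all its derivatives at $t_0$ are positive. Taylor's theorem and a Vandermonde system give constants $\gamma_i$ with

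$$d^{j'/2}\sum_i\gamma_iF_l(u\cdot v_i)=\xi^{j'}+O\big(d^{-1/2}|\xi|^{a+1}\big).$$

For fixed $x$, apply Lemma 11 to the span of $u$ and the $v_i$, with a large constant $\tau$. All moments of $K_J(u,v_i)$ are bounded: step gates are bounded, and each ReLU layer multiplies squared norms by at most twice a normalized chi-square variable. Hence $K_J(u,v_i)-F_l(u\cdot v_i)$ is $O(\sqrt{\log n/n})$ in every $L^p$.

Replacing $F_l$ by $K_J$ above therefore costs $O(\sqrt{d^a\log n/n})=o(1)$. The result lies in $V_J$ by (2), since $|\mathbf x|$ is constant.

**Lower bound.** The law of the gates is rotation invariant, so we may take $U$ uniformly random. Let $V$ be any space of dimension $o(d^{k+1})$ that is independent of $U$. By (1), this includes $\operatorname{span}\mathcal F_{n,H}$. Let $\Pi$ be the orthogonal projection onto $V$.

Let $f_>$ be the component of $f$ in spherical harmonics of degree above $k$. Each of these harmonic spaces has dimension $\Omega(d^{k+1})$. Schur orthogonality gives $\mathbb E_U\langle f_>,g\rangle^2=O(d^{-k-1})$ for every unit vector $g\in L^2$. Thus $\mathbb E_U\|\Pi f_>\|^2=o(1)$. Consequently, in probability,

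$$\|f-\Pi f\|\,\|f_>\|\ge\langle f-\Pi f,f_>\rangle=\|f_>\|^2-o(1).$$

The function $f-f_>$ is invariant under the orthogonal maps that fix $U$. On the sphere it is therefore a polynomial of degree at most $k$ in $U^\top x$. Convergence of moments gives $\|f_>\|\to e_k(\varphi)$. ■

### Proof of Theorem 6 (Layerwise Convex Training)

On the data, the values $\pi_v^{(l)}$ are nonnegative and their sum lies in $[1,1+2/H]$. In particular $\Phi_l\le2$.

Extend $\psi$ to $\mathbb R$ with slope one. For each $v$, choose $t_v$ with $\psi(t_v)=v$, so that $|t_v|\le B+1$. Put $b_v=(G-t_v)/(3B)$. Then $\|b_v\|_\infty\le1$. Since $\psi$ is nondecreasing and $1$-Lipschitz,

$$b_v(x_i)(y_i-v)\ge\frac{(y_i-v)^2}{3B}.$$

Let $\eta\ge0$ be a multiple of $1/H$. Consider moving from $v$ to $v\pm\eta$, clipped to $[0,1]$, with probabilities $(1\pm b_v)/2$. Clipping only reduces the loss. So the expected loss after the move is at most

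$$(y_i-v)^2-2\eta\,b_v(x_i)(y_i-v)+\eta^2.$$

Let $\delta=1/(4H^2)$. By Theorem 1, block $v$ approximates $(1\pm b_v)/2+\delta$ within $\delta$. These approximations form a feasible point of the linear program. Hence

$$\Phi_l\le\Big(1-\frac{2\eta}{3B}\Big)\Phi_{l-1}+2\eta^2+\frac2{H^2}.$$

Taking $\eta$ nearest to $\Phi_{l-1}/(6B)$ gives

$$\Phi_l\le\Phi_{l-1}-\frac{\Phi_{l-1}^2}{18B^2}+\frac3{H^2}.$$

We claim that $\Phi_l\le36B^2/l$. This is clear for $l\le4$. The map $t\mapsto t-t^2/(18B^2)$ is increasing on $[0,9B^2]$. So, by induction, for $4\le l<H$,

$$\Phi_{l+1}\le\frac{36B^2}l-\frac{72B^2}{l^2}+\frac3{l^2}\le\frac{36B^2}{l+1}.$$

Finally, $\hat f-y=\sum_v\pi_v(v-y)+y(\sum_v\pi_v-1)$. By the Cauchy–Schwarz inequality, the training error is at most $4\Phi_H+8/H^2\le150B^2/H$. ■

### Proof of Theorem 7 (Hardness with Known Gates)

The reduction follows the pattern of Kearns and Valiant (1994). Label $m=d_w^2$ uniform points of $\{0,1\}^d$ by the pseudorandom function.

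**Proof of (i).** On Boolean inputs, the branching program is a product of column-stochastic matrices with entries in $\{0,1,x_i,1-x_i\}$. The last paragraph of the proof of Theorem 2 approximates it within $0.1$, for polynomial $H$ and $n$.

It remains to account for rounding, where we first absorb the factor $1/\sqrt d$ into $R^{(1)}$. With probability $1-o(1)$, all Gaussian entries are at most $n$ in absolute value, and all $|a_l(u)|\ge1/2$ by the proof of Lemma 11. Gaussian anti-concentration and a union bound show that, with probability $1-o(1)$, all normalized pre-activations on $\{0,1\}^d$ exceed $2^{-d}/(n^2H)$ in absolute value.

Rounding to polynomially many bits then leaves step gates unchanged on $\{0,1\}^d$, and changes ReLU gates by an exponentially small amount. In particular, each function in (2) is within $\Delta$ of the corresponding span of rounded gates. The proof of Theorem 1 then applies on $\{0,1\}^d$, with $2\Delta$ in place of $\Delta$.

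**Proof of (ii).** Each $\hat f(x_i)$ is a polynomial of degree $H+1$ in the $d_w$ weights. Warren's bound (see Goldberg and Jerrum 1995) states that $m\ge d_w$ such polynomials have at most

$$\big(8e(H+1)m/d_w\big)^{d_w} \tag{5}$$

sign patterns. Mean squared error at most $0.4$ requires a pattern that agrees with at least $60\%$ of the labels.

The inputs are distinct with probability $1-o(1)$. For a truly random function, a fixed pattern then has this agreement with probability at most $e^{-m/50}$. So, with probability $1-o(1)$, no such weights exist. An algorithm violating (ii) would thus yield a distinguisher: sample the gates and inputs, query the labels, run the algorithm and check its training error. ■

### Proof of Corollary 8 (Risk of Layerwise Training)

Apply (5) to the polynomials $\hat f(x_i)-t_i$, for arbitrary thresholds $t_i$. This shows that $\mathcal F_{n,H}$ has pseudo-dimension $O(d_w\log H)$, and clipping does not increase it.

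A $[0,1]$-valued class of pseudo-dimension $D$ has Rademacher complexity $O(\sqrt{D/m})$ (van der Vaart and Wellner 1996). The squared loss is $2$-Lipschitz on $[0,1]$. Contraction and McDiarmid's inequality therefore bound the gap between risk and training error by the stated term, uniformly over the class. Clipping does not increase the training error, so Theorem 6 completes the proof. ■
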